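\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\load}{\mathrm{load}}

\title{Depth-Free Two-Fidelity Best-Action Identification\\ for Stochastic Minimax Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-confidence best-action identification in a minimax tree whose nodes can be evaluated by a cheap biased oracle or by an expensive unbiased one. For trees of depth $D$, Chen and Chen proved a cost bound $O(D^2H^*)$, where $H^*$ is the cost of an ideal strategy that knows all gaps. Their bound requires a regularity assumption and an instance-dependent confidence allocation. We propose 2FSP, which requires neither. Under $\sigma$-sub-Gaussian noise its cost is $O(\bar H\log\log(\bar H/\delta))$, both in expectation and with probability $1-\delta$, for a benchmark $\bar H\le\frac98H^*$. The bound does not involve the depth. For bounded branching and fixed $\delta$ it lowers the overhead from $D^2$ to $\log D$, and we show that this overhead is optimal relative to $\bar H$. For arbitrary node-dependent confidence radii, a second, deterministic algorithm has overhead at most $D$, again with no regularity assumption.
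\end{abstract}

\section{Introduction}
A planner that is unsure about a position has two ways to learn more. It can look further ahead with a heuristic evaluator, or it can pay for accurate rollouts from the position itself. Which way is cheaper depends on value gaps that the planner does not know, and the same choice recurs at every node it uncovers.

\citet{chen2026} modelled this choice as best-action identification (BAI) in a minimax tree with a \emph{fast} biased oracle and a \emph{slow} unbiased oracle. Their benchmark $H(\boldsymbol\delta)$ is the cost of making the best choice at every node, given the gaps and an allocation $\boldsymbol\delta$ of the error probability to the nodes. Its infimum over allocations is $H^*$. Their main result \citep[Theorem~3.6]{chen2026} states that the algorithm 2FFS has cost $O(D^2H(\boldsymbol\delta))$ with probability $1-\delta$. To our knowledge this is the best available bound for the problem.

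That result has three limitations. The overhead is polynomial in the depth. The proof needs a regularity assumption, which fails whenever the bias bound at some node lies strictly between one eighth and one quarter of that node's effective gap. Finally, the bound in terms of $H^*$ applies only when the algorithm is handed a near-optimal allocation, which depends on the unknown gaps. The authors pose the first two points as open directions.

\paragraph{Contributions.}
We address all three. Our algorithm 2FSP has cost $O(\bar H\log\log(\bar H/\delta))$ on every instance, with an absolute implied constant (Theorem~\ref{thm:main}). Here $\bar H$ is a version of $H^*$ built from fixed-sample confidence intervals, and $\bar H\le\frac98H^*$ for all radii that are valid under $\sigma$-sub-Gaussian noise. The algorithm takes no allocation as input. For fixed $\delta$ we prove a matching lower bound relative to $\bar H$, so the optimal overhead on binary trees is $\Theta(\log D)$ (Theorem~\ref{thm:lower}). The theorem of \citet{chen2026} also permits radii that exploit node-specific noise levels. In that generality we obtain cost at most $D\,H(\boldsymbol\delta)$ without their assumption (Theorem~\ref{thm:race}).

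\paragraph{Related works.}
The model, the effective gaps and the idea of racing sampling against expansion are from \citet{chen2026}. Descent through nested confidence intervals is from BAI-MCTS \citep{kaufmann2017}, and our root rule is of LUCB type \citep{lucb}. Searching at low confidence and verifying at high confidence is a known device in structured bandits \citep{karnin2016}. We time the verifications with the exponential distribution of randomized ski rental \citep{karlin1994}, stretched over a longer horizon as in \citet{purohit2018}. The parking permit problem \citep{meyerson2005} is the classical example in which randomization makes the loss from nested rent-or-buy decisions logarithmic. Prices are known in that problem, whereas here they depend on unknown gaps. Our lower bound adapts the iterated-logarithm argument of \citet{farrell1964} and \citet{chenli2015} to trees. Appendix~\ref{app:related} discusses other work.

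\section{Problem Setup and Preliminaries}\label{sec:prelim}
We recall the model of \citet{chen2026} and then define the intervals and benchmarks used below. Logarithms are natural, $O(\cdot)$ hides only absolute constants in our results, and the subtree of a node includes the node. The lemmas of this section are proved in Appendix~\ref{app:prelim}.

\subsection{Minimax tree with two-fidelity oracles}
\paragraph{Stochastic minimax tree.}
The tree $\mathcal T$ is finite and all its leaves have depth $D$. Its levels alternate between \textsc{Max} and \textsc{Min}, starting with a \textsc{Max} root $r$ that has at least two children. We write $\Ch(v)$ for the children of $v$ and $h(v)$ for its distance to the leaves. Leaves carry real values, and $V^*(v)$ is the resulting minimax value of $v$. The best root child $a^*$ is unique, and $\Delta_*=V^*(a^*)-\max_{a\in\Ch(r)\setminus\{a^*\}}V^*(a)$.

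\paragraph{Two-fidelity evaluations.}
Initially the children of $r$ are exposed, at cost $|\Ch(r)|$. \emph{Expanding} an exposed internal node $v$ exposes its children, at the known cost $|\Ch(v)|$.

\begin{definition}[Oracles]
Exposing $v$ reveals a fast value $V_F(v)$ with $|V_F(v)-V^*(v)|\le B(h(v))$. The envelope $B$ is known and nondecreasing, with $B(0)=0$. A slow query at an exposed non-root node $v$ costs $c\ge1$ and returns an independent $\sigma$-sub-Gaussian sample with mean $V^*(v)$, where $\sigma>0$ is known.
\end{definition}

Let $C_\tau$ be the total cost when a strategy stops. An action $a$ is $\varepsilon$-optimal if $V^*(a)\ge V^*(a^*)-\varepsilon$. A strategy is $(\varepsilon,\delta)$-PAC if, on every instance, it returns an action that is not $\varepsilon$-optimal with probability at most $\delta$. We take $\varepsilon\ge0$ and, except in \S\ref{sec:race}, $\delta\le1/4$.

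\subsection{Intervals, effective gaps, and oracle complexities}
\paragraph{Propagated intervals.}
Our algorithms \emph{impose} intervals at nodes, beginning with $V_F(v)\pm B(h(v))$ when $v$ is exposed. Let $U_v$ be the minimum of the upper ends imposed at $v$ and, if $v$ is expanded, of the backed-up value $\max_{u\in\Ch(v)}U_u$ (at a \textsc{Max} node) or $\min_{u\in\Ch(v)}U_u$ (at a \textsc{Min} node). Likewise, $L_v$ is the maximum of the imposed lower ends and the backed-up value of the $L_u$. Thus $U_v$ never increases and $L_v$ never decreases.

Write $I_v=[L_v,U_v]$ and $|I_v|=U_v-L_v$; we allow $L_v>U_v$. The node $v$ is \emph{valid} if $L_v\le V^*(v)\le U_v$. The \emph{representative child} of an expanded node maximizes $U_u$ at a \textsc{Max} node and minimizes $L_u$ at a \textsc{Min} node.

\begin{lemma}[Descent and witnesses]\label{lem:descent}
\emph{(i)} The representative child $u$ of $v$ has $L_u\le L_v$ and $U_u\ge U_v$.
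\emph{(ii)} If $U_v<V^*(v)$, then some interval imposed at a node $u$ in the subtree of $v$ has an upper end $z$ with $z\le U_v<V^*(v)\le V^*(u)$. The symmetric statement holds if $L_v>V^*(v)$.
\end{lemma}

\begin{definition}[Effective gap]
For $v\neq r$, let $\Delta_v$ be the maximum of $\varepsilon$, of $\Delta_*$, and of $|V^*(u)-V^*(u')|$ over the edges $uu'$ on the path from $r$ to $v$.
\end{definition}

\paragraph{Root rule.}
Let the leader $a$ maximize $L_a$ over $\Ch(r)$, and let $b$ maximize $U_b$ over $\Ch(r)\setminus\{a\}$. The rule \emph{stops} and returns $a$ if $L_a\ge U_b-\varepsilon$. Otherwise it \emph{selects} the node $x\in\{a,b\}$ with the larger $|I_x|$.

\begin{lemma}[Root localization]\label{lem:root}
A selected node has $|I_x|>\varepsilon$. If all root children are valid, then a returned action is $\varepsilon$-optimal and a selected node has $\Delta_x<2|I_x|$.
\end{lemma}

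\paragraph{Reference oracle complexities.}
A \emph{frontier} $\F\subseteq\mathcal T\setminus\{r\}$ meets each root-to-leaf path exactly once. Let $\F^\uparrow$ be the set of strict ancestors of its nodes, and put
\[
E(\F)=\sum_{v\in\F^\uparrow}|\Ch(v)|,\qquad S(\F)=\{v\in\F:\ B(h(v))>\Delta_v/4\}.
\]
So $E(\F)$ is the cost of exposing $\F$, and $S(\F)$ is the part of $\F$ where the fast value is too coarse.

Take an allocation $\boldsymbol\delta=(\delta_v)$ of positive numbers with $\sum_v\delta_v\le\delta$. Take nonincreasing radii $\beta_v(n,\delta_v)\to0$ such that the mean $\widehat V_{v,n}$ of the first $n$ slow samples at $v$ satisfies
\begin{equation}\label{eq:radius}
\PP\bigl(\exists n\ge1:\ |\widehat V_{v,n}-V^*(v)|>\beta_v(n,\delta_v)\bigr)\le\delta_v .
\end{equation}
With $m_v=\min\{n\ge1:\beta_v(n,\delta_v)\le\Delta_v/4\}$, set
\[
H(\boldsymbol\delta)=\min_{\F}\Bigl\{E(\F)+c\sum_{v\in S(\F)}m_v\Bigr\},\qquad H^*=\inf_{\boldsymbol\delta}H(\boldsymbol\delta).
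\]
For $\varepsilon=0$ these are the complexities of \citet{chen2026}, with their recursion unrolled. For $\varepsilon>0$ they can only be smaller. Our main bound uses a benchmark that involves no radii:
\begin{equation}\label{eq:Hbar}
\bar H=\min_{\F}\ \min_{\sum_{v\in S(\F)}\delta_v\le\delta}\Bigl\{E(\F)+c\sum_{v\in S(\F)}\Bigl(1+\frac{\sigma^2}{\Delta_v^2}\log\frac1{\delta_v}\Bigr)\Bigr\}.
\end{equation}

\begin{lemma}[Comparison of benchmarks]\label{lem:bench}
We have $2\le\bar H\le|\mathcal T|$. If the radii satisfy Eq.~\eqref{eq:radius} for Gaussian noise of variance $\sigma^2$, then $\bar H\le\frac98H^*$.
\end{lemma}

\section{2FSP Tree Search: Two-Fidelity Screen-and-Prune Tree Search}\label{sec:alg}
Sampling a node at full confidence while also searching below it can waste a comparable amount of work at each level. 2FSP instead runs cheap tests that ask whether a node's value is far from that of the root child above it. A node that is confirmed to be far is pruned. If the test is inconclusive, the algorithm \emph{guesses} that the node is close and moves on. A wrong guess costs time but cannot cause a wrong recommendation.

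The algorithm makes independent \emph{runs} with budgets $T=4,8,16,\dots$ until one returns an action. Algorithm~\ref{alg} describes one run. Its parameters $\rho_0$ and $\Lambda(\cdot)$ and its tests are specified in Appendix~\ref{app:details}.

\paragraph{Ticks.}
We round $c$ up to an integer, which at most doubles $\bar H$. All costs are prepaid in unit \emph{ticks}. A \emph{deposit} at an unexpanded node $v$ is one tick, and $v$ is expanded on its $|\Ch(v)|$-th deposit. Slow samples come in fresh \emph{batches} of size $n\in\{1,2,4,\dots\}$, each drawn once its $cn$ ticks have been paid.

\paragraph{Windows.}
Let $\mathcal G$ be the family of intervals $[i2^s,j2^s]$ with $i,j,s\in\mathbb Z$ and $1\le j-i\le6$. If $|I_v|>0$, the \emph{window} $W_v$ is the smallest member of $\mathcal G$ containing $I_v$ (see Lemma~\ref{lem:window}). Otherwise $v$ has no window. A child $u$ of an expanded node $v$ is \emph{live} if $W_u\supseteq W_v$.

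\paragraph{Rounds.}
Each round works below a selected root child $x$. We write $\Theta$ for $I_x$ at the start of the round and $\theta$ for its midpoint. A node is \emph{heavy} once its subtree has received $c$ deposits, and \emph{light} before that. At the start of a round and after each deposit, the \emph{clamp} $\Theta+[-\rho_0,\rho_0]$ is imposed at every heavy node in the subtree of $x$. A node $v$ is \emph{eligible} if it is heavy, $|W_v|\ge32|\Theta|$ and $\Lambda(|W_v|)\le T$.

\begin{algorithm}[t]
\caption{One run of 2FSP with budget $T$}\label{alg}
\begin{algorithmic}[1]
\State Start from the root children and their fast intervals, with all counters at zero
\While{the root rule selects a node $x$}
  \State \textbf{if} at least $T$ search ticks have been spent \textbf{then} abandon the run
  \State $\Theta\gets I_x$; impose the clamps
  \State Follow representative children from $x$ to the first node $v$ that is eligible or unexpanded\label{line:descent}
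  \State \textbf{if} $v$ is eligible \textbf{then} \Call{Job}{$v$} \textbf{else} deposit at $v$ \Comment{these are the \emph{search ticks}}
  \State Pay the same number of ticks toward successive batches of sizes $1,2,4,\dots$ at $x$\label{line:match}
\EndWhile
\State \textbf{return} the leader
\Procedure{Job}{$v$}
  \State $W\gets W_v$; \ $\rho\gets|W|/32$; \ $p\gets v$
  \State \textbf{while} $p$ has exactly one live child $u$, and $u$ is heavy with $W_u=W$ \textbf{do} $p\gets u$
  \Statex \hspace{\algorithmicindent}$\triangleright$ The path from $v$ to $p$ is the job's \emph{chain}, and $p$ is its \emph{pivot}.
  \State \textbf{repeat} \Call{Step}{$p$} \textbf{until} $W_p\ne W$ or these steps have used at least $\Lambda(|W|)$ ticks\label{line:loop}
  \Statex \hspace{\algorithmicindent}$\triangleright$ This loop may be interrupted once, at a random time, by an \emph{early test} at $p$.
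  \If{$W_p=W$}
     \State Run a \emph{late test} at $p$; if it aborts, impose the \emph{guess} $[\theta-6\rho,\theta+6\rho]$ at $p$
  \EndIf
\EndProcedure
\Procedure{Step}{$v$}
  \State \textbf{if} $v$ is unexpanded \textbf{then} deposit at $v$ and \textbf{return}
  \State $W\gets W_v$; let $u$ be a live child of $v$ with least $\load(u,W)$
  \State \textbf{if} $u$ is light \textbf{then} follow representative children from $u$ to an unexpanded node and deposit there
  \State \textbf{else if} $W_u=W$ \textbf{then} \Call{Step}{$u$} \textbf{else} \Call{Job}{$u$}
  \State Add the ticks just used to $\load(u,W)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}
We state correctness first, then the cost bound, and then the matching lower bound.

\begin{theorem}[PAC correctness]\label{thm:pac}
2FSP is $(\varepsilon,\delta)$-PAC.
\end{theorem}

The proof, in Appendix~\ref{app:pac}, rests on the fact that every clamp and every guess below $x$ contains $V^*(x)$.

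\begin{theorem}[Depth-free upper bound]\label{thm:main}
There is an absolute constant $C_0$ such that, for every instance, every $\varepsilon\ge0$ and every $\delta\in(0,1/4]$, with probability at least $1-\delta$, 2FSP returns an $\varepsilon$-optimal action at cost
\[
C_\tau\le C_0\,\bar H\log\log(\bar H/\delta).
\]
The same bound holds for $\E[C_\tau]$. In particular, 2FSP stops almost surely.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:bench}, the cost is $O(H^*\log\log(H^*/\delta))$ for all radii that are valid under $\sigma$-sub-Gaussian noise. If each node has at most $b$ children, then $\bar H\le b^{D+1}$ and the cost is
\[
O\bigl(H^*\log(D\log b+\log(1/\delta))\bigr).
\]
\end{remark}

\noindent\emph{Proof sketch.}
The full proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}. First, a job tests at the end of its chain, and \textsc{Step} shares work evenly among live children. As a result, the work that passes through a node at a given precision is at most a constant times one deadline $\Lambda$, however deep the node is. This allows us to place tokens of total value about $\bar H\log\log(T/\delta)$ on and above an optimal frontier, and to let the search consume them.

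Second, some tests and wrong guesses are not covered by these tokens. An aborted test is cheap. A successful test is expensive, but its random timing makes the search it saves pay, on average, for both the test and the risk of a wrong guess. At the $j$-th scale the remaining relative loss is roughly $1/(j\log\log(T/\delta))$. There are $O(\log T)$ scales, so these losses add up to a small constant.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0>0$ and $D_0$ with the following property. For every $\delta\le1/8$, every $D\ge D_0$ and every $(0,\delta)$-PAC strategy, some instance on the complete binary tree of depth $D$ satisfies
\[
\PP\Bigl(C_\tau\ge \frac{c_0}{\log(1/\delta)}\,\bar H\log D\Bigr)\ge\frac12 .
\]
\end{theorem}

On these trees $\bar H\le2^{D+1}$. For fixed $\delta$, the overhead in Theorem~\ref{thm:main} is therefore optimal both as a function of $\bar H$ and as a function of $D$. The proof is in Appendix~\ref{app:lower}.

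\subsection{Guarantees for arbitrary confidence radii}\label{sec:race}
If some nodes are known to be much less noisy than others, the radii in Eq.~\eqref{eq:radius} can reflect this, and Lemma~\ref{lem:bench} need not apply. The following deterministic algorithm, \textsc{Path-Race}, handles arbitrary radii. It uses the equal-rate payments of primal--dual covering algorithms \citep{baryehuda1981}.

Each node $v$ has a sampling account of capacity $c$ and an expansion account of capacity $|\Ch(v)|$. While the root rule selects a node $x$, follow representative children from $x$ to an unexpanded node. Pay at equal rates into the sampling account of every node on this path and into the expansion account of its last node, until some account is full. Empty each full account and perform the sample or expansion that it pays for. After the $n$-th sample at $v$, impose $\widehat V_{v,n}\pm\beta_v(n,\delta_v)$.

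\begin{theorem}[Linear overhead without regularity]\label{thm:race}
Fix $\delta\in(0,1)$, any allocation, and any radii satisfying Eq.~\eqref{eq:radius}. With probability at least $1-\delta$, \textsc{Path-Race} returns an $\varepsilon$-optimal action at cost $C_\tau\le D\,H(\boldsymbol\delta)$.
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, every imposed interval contains the value of its node. All nodes are then valid, by Lemma~\ref{lem:descent}(ii). The intervals on a round's path grow downward and have positive width. So the path contains no leaf, and at most $D$ accounts are paid. For $v$ on the path, $I_v$ contains the values of all path nodes from $x$ to $v$. With Lemma~\ref{lem:root} this gives $\Delta_v<2|I_v|$.

Let $\F$ attain $H(\boldsymbol\delta)$. If the path avoids $\F$, charge the round to the expansion account of its last node, which is in $\F^\uparrow$. Otherwise charge it to the sampling account of the path node $v\in\F$. In that case $\Delta_v<2|I_v|$ implies that $v\in S(\F)$ and that $v$ has fewer than $m_v$ samples. In their charged rounds, these accounts thus receive at most $H(\boldsymbol\delta)-|\Ch(r)|$ in total, and all payments amount to at most $D$ times that. Each round buys an action of cost at least one, so the algorithm stops. Lemma~\ref{lem:root} gives correctness.
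\end{proof}

\section{Conclusion}
In a two-fidelity minimax tree, not knowing the gaps, the best frontier or the best confidence allocation costs only a doubly logarithmic factor. For fixed $\delta$ this is the order of the factor already paid for not knowing the gap between two arms, and relative to $\bar H$ it cannot be reduced.

\paragraph{Follow-up work.}
Theorem~\ref{thm:lower} concerns $\bar H$. It does not exclude an $O(H^*)$ bound when $H^*$ is defined with a fixed iterated-logarithm radius. We also do not know whether the term $\log\log(1/\delta)$ in the overhead is necessary.

\begin{thebibliography}{99}
\bibitem[Chen and Chen(2026)]{chen2026} P.~Chen and X.~Chen. Two-fidelity best-action identification for stochastic minimax tree. arXiv:2606.01708, 2026.
\bibitem[Kaufmann and Koolen(2017)]{kaufmann2017} E.~Kaufmann and W.~M. Koolen. Monte-Carlo tree search by best arm identification. In \emph{NeurIPS}, 2017.
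\bibitem[Kalyanakrishnan et~al.(2012)]{lucb} S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone. PAC subset selection in stochastic multi-armed bandits. In \emph{ICML}, 2012.
\bibitem[Karnin(2016)]{karnin2016} Z.~Karnin. Verification based solution for structured MAB problems. In \emph{NeurIPS}, 2016.
\bibitem[Karlin et~al.(1994)]{karlin1994} A.~Karlin, M.~Manasse, L.~McGeoch, and S.~Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11, 1994.
\bibitem[Purohit et~al.(2018)]{purohit2018} M.~Purohit, Z.~Svitkina, and R.~Kumar. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.
\bibitem[Meyerson(2005)]{meyerson2005} A.~Meyerson. The parking permit problem. In \emph{FOCS}, 2005.
\bibitem[Farrell(1964)]{farrell1964} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 35, 1964.
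\bibitem[Chen and Li(2015)]{chenli2015} L.~Chen and J.~Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
\bibitem[Bar-Yehuda and Even(1981)]{baryehuda1981} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms}, 2, 1981.
\bibitem[Huang et~al.(2017)]{huang2017} R.~Huang, M.~Ajallooeian, C.~Szepesv\'ari, and M.~M\"uller. Structured best arm identification with fixed confidence. In \emph{ALT}, 2017.
\bibitem[Nameki et~al.(2026)]{nameki2026} S.~Nameki, A.~Nakamura, J.~Komiyama, and K.~Tabata. An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600, 2026.
\bibitem[Li et~al.(2026)]{li2026} Y.~Li, T.~Nguyen, and K.-S. Jun. $\varepsilon$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.
\bibitem[Hu et~al.(2026)]{hu2026} M.~Hu, J.-Q. Hu, and E.~Zhou. Quantum Monte Carlo tree search with fixed confidence. arXiv:2609.33132, 2026.
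\bibitem[Poiani et~al.(2024)]{poiani2024} R.~Poiani, R.~Degenne, E.~Kaufmann, A.~M. Metelli, and M.~Restelli. Optimal multi-fidelity best-arm identification. arXiv:2406.03033, 2024.
\bibitem[Aronow et~al.(2026)]{aronow2026} P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem[Yao et~al.(2026)]{yao2026} J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\end{thebibliography}

\appendix
\section{Further Related Works and Limitations}\label{app:related}
\paragraph{Tree search with one oracle.}
Fixed-confidence identification from leaf samples is studied in \citep{kaufmann2017,huang2017}. Recent papers treat thresholding of the root value \citep{nameki2026}, fixed budgets at depth two \citep{li2026} and quantum leaf oracles \citep{hu2026}. In these models the nodes that can be sampled are fixed in advance, so there is no choice between sampling and expanding.

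\paragraph{Flat bandits.}
\citet{poiani2024} give an asymptotically optimal multi-fidelity algorithm for flat action sets. With one fidelity, the gap-entropy conjecture was recently resolved \citep{aronow2026,yao2026}. Those results are sharper than ours in their own settings, but they involve no nested decisions.

\paragraph{Limitations.}
Like $H^*$, the quantity $\bar H$ is a reference cost and not an instance-wise lower bound. We bound oracle cost only. The constants in 2FSP are large, and we report no experiments.

\section{Missing Proofs and Further Technical Details}

\subsection{Notation Glossary}
\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Notation & Meaning\\
\midrule
$T$, $\lambda$, $R$ & Budget of a run, $\log(1/\delta)$, and $\log\log(T/\delta)$\\
$x$, $\Theta$, $\theta$ & Selected root child, its interval at the start of the round, and the midpoint\\
$W$, $p$, $\rho$ & Window of a job, its pivot, and its precision $|W|/32$\\
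$w$, $k$, $\psi=wk$ & Sampling cost at constant confidence, confidence level, and their product\\
$\Lambda$, $G$, $Z$ & Deadline of a job, bound on the cost of a test, and time of the early test\\
$g(v)$ & $|V^*(v)-V^*(x)|$, for $v$ in the subtree of the root child $x$\\
$\Phi$ & Total number of tokens\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proofs for Preliminaries}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:descent}]
(i) At a \textsc{Max} node, $U_u=\max_{u'}U_{u'}\ge U_v$ and $L_u\le\max_{u'}L_{u'}\le L_v$. The \textsc{Min} case is symmetric.

(ii) If $U_v$ is an upper end imposed at $v$, take $u=v$. Otherwise $U_v$ is the backed-up value. At a \textsc{Max} node take a child $u$ with $V^*(u)=V^*(v)$, and at a \textsc{Min} node take one with $U_u=U_v$. In both cases $U_u\le U_v<V^*(v)\le V^*(u)$, and we conclude by induction on the height.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
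If the rule does not stop, then $L_b\le L_a<U_b-\varepsilon$, so $|I_x|\ge|I_b|>\varepsilon$. Now assume validity. If the rule stops, every root child $a'\ne a$ has $V^*(a')\le U_b\le V^*(a)+\varepsilon$. If it does not, then $I_a\cup I_b=[L_b,\max\{U_a,U_b\}]$, and $L_a<U_b$ shows that this interval has length less than $2|I_x|$. It contains $V^*(a)$, $V^*(b)$ and $V^*(r)$. One of $a,b$ differs from $a^*$, so its length is at least $\Delta_*$. It is also at least $V^*(r)-V^*(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
Every frontier has $E(\F)\ge|\Ch(r)|\ge2$. The frontier of all leaves has $S(\F)=\emptyset$ and $E(\F)<|\mathcal T|$.

For independent standard normal $N,N'$ we have $\PP(|N|\le t)^2\le\PP(N^2+N'^2\le2t^2)=1-e^{-t^2}$. Hence $\PP(|N|>t)\ge\frac12e^{-t^2}$. Applying this to Eq.~\eqref{eq:radius} at $n=m_v$, and using $\delta_v\le1/4$, gives
\[
m_v\ge\frac{16\sigma^2}{\Delta_v^2}\log\frac1{2\delta_v}\ge\frac{8\sigma^2}{\Delta_v^2}\log\frac1{\delta_v}.
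\]
Since also $m_v\ge1$, the summand in Eq.~\eqref{eq:Hbar} is at most $\frac98m_v$.
\end{proof}

\subsection{Full 2FSP Details}\label{app:details}
\begin{lemma}[Windows]\label{lem:window}
Every bounded closed interval $I$ of positive length lies in a smallest member of $\mathcal G$. This member is monotone in $I$ and has length less than $2|I|$. Each range $[y,2y)$ contains exactly three window lengths.
\end{lemma}
\begin{proof}
Choose $s$ with $2\cdot2^s<|I|\le4\cdot2^s$. Rounding $I$ outward to $2^s\mathbb Z$ adds less than $2\cdot2^s$ to its length, and so gives a member of $\mathcal G$ shorter than $2|I|$. Only finitely many members lie between $I$ and this one. The intersection of two members containing $I$ is again a member, on the finer of their two grids. So a smallest member exists, and monotonicity follows. The possible lengths are $\{1,3,5\}\cdot2^{\mathbb Z}$.
\end{proof}

\paragraph{Parameters.}
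Let $A$ be a sufficiently large absolute constant, fixed in Lemma~\ref{lem:sum}. In the run with budget $T$, put $\lambda=\log(1/\delta)\ge\log4$ and $R=\log\log(T/\delta)>1$. Define
\begin{gather*}
w(\rho)=\frac{c\sigma^2}{\rho^2},\qquad k(\rho)=\lambda+\log\Bigl(e+\frac{T}{R\max\{c,w(\rho)\}}\Bigr),\qquad\psi(\rho)=w(\rho)k(\rho),\\
\rho_0=\sigma\sqrt{k(\sigma)},\qquad\Lambda(y)=AR\,\psi(y/32),\qquad \rad(n)=\sigma\sqrt{\frac8n\Bigl(\lambda+R+\log\Bigl(e+\frac T{cn}\Bigr)\Bigr)} .
\end{gather*}
Let $n(\rho)$ be the least element of $\{1,2,4,\dots\}$ that is at least $16(\sigma/\rho)^2(k(\rho)+R)$. A batch of size $n$ drawn in line~\ref{line:match} imposes its mean $\pm\rad(n)$ at $x$.

The function $\psi$ is decreasing, and $k(\rho/2)\le k(\rho)\le k(\rho/2)+\log4\le2k(\rho/2)$. With Lemma~\ref{lem:window} this gives
\begin{equation}\label{eq:geom}
2\psi(\rho)\le\psi(\rho/2)\le4\psi(\rho),\qquad\psi(\rho_0)=c,\qquad\sum_{\text{window lengths }y'\ge y}\Lambda(y')\le6\Lambda(y).
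\end{equation}
Since $c\,n(\rho)\ge\max\{c,w(\rho)\}$ and $\log R\le R$, we also have
\begin{equation}\label{eq:n}
\rad(n(\rho))\le\rho,\qquad c\,n(\rho)\le c+32\,w(\rho)(k(\rho)+R).
\end{equation}

\paragraph{Tests.}
For a job with window $W$, we abbreviate $\Lambda=\Lambda(|W|)$ and $G=2c\,n(\rho)$, and we evaluate $w,k,\psi$ at $\rho=|W|/32$. The job is \emph{short} if $\Lambda\le T/(2^{25}\lambda)$ and \emph{long} otherwise.

A test draws batches of sizes $n_0,2n_0,\dots,n(\rho)$ at the pivot, so it costs at most $G$ ticks. In a long job, $n_0=n(\rho)$. In a short job, $n_0$ is the smaller of $n(\rho)$ and the least batch size that is at least $64\sigma^2/\rho^2$. After batch $s=0,1,\dots$, with mean $\widehat V_s$, the test \emph{aborts} if
\[
|\widehat V_s-\theta|\le(4+2^{-s/4})\rho .
\]
An aborted test imposes nothing. If no batch causes an abort, the test \emph{prunes} the pivot. It imposes the last batch mean $\pm\rho$ there and ends the job, cancelling any unfinished calls inside it.

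Long jobs have no early test. A short job draws an independent time $Z\in\{1,\dots,Z_0\}$ with
\begin{equation}\label{eq:Z}
\PP(Z\le z)=\frac{q^z-1}{q^{Z_0}-1}\quad(z=0,\dots,Z_0),\qquad Z_0=\lceil\Lambda/2\rceil,\qquad q=1+\frac1{16G}.
\end{equation}
If its loop in line~\ref{line:loop} reaches a $Z$-th tick, the loop is suspended after that tick and the early test is run. The loop resumes if the test aborts. The ticks of a call include those of its subcalls, but not those of an interrupting test of an enclosing job.

\paragraph{Routes.}
The \emph{route} of a search tick is the path from $x$ to the node at which the tick is spent. The \emph{recorded window} of a node on the route is the window it had when the current sequence of calls reached it.

\begin{lemma}[Structure of a run]\label{lem:structure}
The following hold on every sample path.
\begin{enumerate}
\item[(i)] Recorded windows contain $\Theta$ and grow along a route, and no route contains a leaf. The first node of a job with window $W$ is the first node on its route with recorded window $W$.
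\item[(ii)] Every job has $|\Theta|\le\rho\le\rho_0$, \ $Ac\le\Lambda\le T$, and
\begin{equation}\label{eq:G}
G\le\frac{130\,\Lambda}{A\min\{R,k\}}\le\frac{\Lambda}{128}.
\end{equation}
\item[(iii)] A pruned node is never reached again. When a job with window $W$ ends without being cancelled, no node on its chain has window $W$.
\item[(iv)] A job or step with window $W$ uses at least one and at most $13\Lambda(|W|)$ ticks. A run uses at most $14T$ search ticks and at most $28T$ ticks in all.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Imposing an upper end $z$ changes no value $\min\{U_v,z\}$, by induction up the tree, and the same holds for lower ends. So the clamps at the start of a round leave $I_x=\Theta$, which has positive length. By Lemmas~\ref{lem:descent}(i) and~\ref{lem:window}, a representative child of a node with a window is live. Every move of the algorithm is therefore possible and goes to a live child. Leaves have no window because $B(0)=0$.

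A job called by \textsc{Step} has a strictly larger window than its caller. For a job called by the main loop, an ancestor with the same window would have been eligible.

(ii) The outermost job starts at an eligible node and inner jobs have larger windows, so $|\Theta|\le\rho$ and $\Lambda\le T$. The first node of a job is heavy and hence clamped. Thus $|W|<2|\Theta|+4\rho_0\le|W|/16+4\rho_0$, which gives $\rho\le\rho_0$ and $\psi\ge c$. By Eq.~\eqref{eq:n}, $G\le66\psi+64R\psi/k$, and Eq.~\eqref{eq:G} follows for large $A$.

(iii) After a prune, any window of the pivot lies within $3\rho$ of the last batch mean, and hence at distance more than $\rho$ from $\theta$. It is disjoint from $\Theta$ and from every later interval of $x$. By (i), the pivot is not reached again. After a guess, any window of the pivot has length less than $24\rho<|W|$.

So the pivot has lost the window $W$ when the job ends. Suppose its predecessor on the chain still had window $W$. That node would have a live child. Windows only shrink, so this child was also live at the start of the job, and must be the pivot. This is a contradiction, and the argument repeats up the chain.

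(iv) A step consists of one deposit or of one job with a strictly larger window, and every job makes a step. A job spends less than $\Lambda$ on the steps before its last one, and at most $2G\le\Lambda$ on its own tests. By Eq.~\eqref{eq:geom} its total is at most $12\Lambda+1\le13\Lambda$. The last round of a run begins before search tick $T$ and uses at most $13T$ search ticks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}\label{app:pac}
Call a batch of size $n$ \emph{bad} if its mean errs by more than $\rad(n)$. In the \emph{repaired run}, every bad mean is replaced by the true value. This only reduces errors, so the tail bound $2\exp(-nt^2/2\sigma^2)$ for an error of size $t$ remains true.

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Put $z_n=T/(cn)$. A run draws at most $28z_n$ batches of size $n$. Given the past, each is bad with probability at most $2\delta^4(\log T)^{-4}(e+z_n)^{-4}$. Summing over batch sizes, $\sum_nz_n(e+z_n)^{-4}\le e^{-2}\sum_n\min\{z_n,1/z_n\}\le4e^{-2}$. As $\delta\le1/4$, the run differs from its repaired version with probability at most $\frac\delta2(\log T)^{-4}$. Moreover,
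\begin{equation}\label{eq:repair}
\sum_{T=4,8,\dots}\frac\delta2(\log T)^{-4}\le\frac\delta4 .
\end{equation}

In a repaired run, every imposed interval other than a clamp or a guess contains the value of its node, by Eq.~\eqref{eq:n}. We claim that root children are always valid. If this holds at the start of each round so far, then every clamp and guess in the subtree of $x$ contains $V^*(x)$, because it contains the interval $\Theta$ of its round. Neither kind of interval can be the witness in Lemma~\ref{lem:descent}(ii) for $v=x$. So $x$ stays valid throughout the round. By Lemma~\ref{lem:root}, a repaired run can return only an $\varepsilon$-optimal action.
\end{proof}

\subsection{Derived Lemmas for the Depth-Free Bound}\label{app:lemmas}
Throughout this subsection we consider one repaired run. Root children are valid, so every recorded window below $x$ contains $V^*(x)$. Lemma~\ref{lem:structure} and Lemmas~\ref{lem:local}--\ref{lem:tokens} are pathwise statements, and their proofs remain correct if some early tests are omitted. We use this in Proposition~\ref{prop:safe}.

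We first show where the search can go and how much of it can pass through one node.

\begin{lemma}[Localization]\label{lem:local}
If $v$ lies on a route and all route nodes from $x$ to $v$ were valid when reached, then $\Delta_v<4B(h(v))$. In particular, such a node belongs to a frontier $\F$ only if it belongs to $S(\F)$.
\end{lemma}
\begin{proof}
Let $I$ and $W$ be the interval and window of $v$ when it was reached. Then $|W|<2|I|\le4B(h(v))$. The window $W$ contains the values of all route nodes from $x$ to $v$, so it remains to bound $\Delta_x$. By Lemma~\ref{lem:root}, $\Delta_x<2|\Theta|$. If $v$ was reached in line~\ref{line:descent}, then $I\supseteq\Theta$. Otherwise $|W|\ge32|\Theta|$. In both cases $\Delta_x<2|I|$.
\end{proof}

\begin{lemma}[Work through a node]\label{lem:traffic}
For every $v\ne r$ and $y>0$, at most $500(c+\Lambda(y))$ search ticks have a route on which $v$ has a recorded window of length at least $y$.
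\end{lemma}
\begin{proof}
If $\Lambda(y)>T$, use Lemma~\ref{lem:structure}(iv). So assume $\Lambda(y)\le T$. We divide the ticks into three groups.

\emph{The node $v$ is light when reached.} Each such visit ends in a single deposit in its subtree. There are at most $c$ of these ticks.

\emph{The node $v$ is heavy but not eligible, and is reached in line~\ref{line:descent}.} Then $|\Theta|>y/32$, so $x$ has not yet received its batch of size $n(y/64)$. By Eqs.~\eqref{eq:geom} and~\eqref{eq:n}, earlier rounds at $x$ have used at most $2c\,n(y/64)\le2c+\Lambda(y)$ search ticks. Any job of the present round has window length at least $32|\Theta|>y$. Applying both facts to the last such round bounds this group by $3c+14\Lambda(y)$.

\emph{The node $v$ is on the chain of a job, or $\textsc{Step}(v)$ is called.} Fix a window $W$ and put $\ell=13\Lambda(|W|)$. Call a job with this window a $W$-job. By Lemma~\ref{lem:structure}(iii), at most one $W$-job has $v$ on its chain. For any node $u$, let $t(u)$ count the ticks used so far by calls $\textsc{Step}(u)$ with window $W$. Let $M$ be the largest final value of $t(u)$ over all nodes. We show that $M\le5\ell$.

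Consider a $W$-job that calls $\textsc{Step}(v)$ and has its pivot $p$ strictly above $v$. Suppose that $t(v)>0$ at its start, and let $u$ be the child of $p$ toward $v$. Each earlier call counted in $t(v)$ had $p$ on its route with a recorded window contained in $W$. That window equals $W$, since windows shrink and $p$ has window $W$ now. By Lemma~\ref{lem:structure}(i) and (iii), $p$ was neither above the chain of that earlier $W$-job nor on it. So the call went through $\textsc{Step}(p)$ and $\textsc{Step}(u)$. Hence $t(v)\le\load(u,W)$, the node $u$ is heavy, and $W_u\subseteq W$.

The present job will choose $u$, so $u$ is live at its start and $W_u=W$. The chain nevertheless stopped at $p$. Therefore $p$ has a second live child $u'$, which was also live in all earlier calls $\textsc{Step}(p)$ that chose a child at window $W$. The last of these calls to choose $u$ shows that $\load(u,W)\le\load(u',W)+\ell$. The two loads sum to at most $t(p)\le M$. So $t(v)\le(M+\ell)/2$ at the start of the job. This bound is trivial if $t(v)=0$.

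Apply it to the last such job, if there is one. That job adds at most $\ell$ to $t(v)$, and so does the job with $v$ on its chain. As $v$ was arbitrary, $M\le(M+\ell)/2+2\ell$, that is, $M\le5\ell$. The window $W$ thus contributes at most $6\ell$ ticks to the third group. The successive windows of $v$ have distinct lengths, so Eq.~\eqref{eq:geom} bounds the group by $6\cdot13\cdot6\,\Lambda(y)=468\Lambda(y)$.
\end{proof}

\paragraph{Marks.}
The remaining constructions exist only in the analysis. Fix a frontier $\F$ and an allocation attaining $\bar H$, and write $E=E(\F)$ and $S=S(\F)$. For $v$ in the subtree of a root child $x$, let $g(v)=|V^*(v)-V^*(x)|$. We place permanent \emph{marks}, each with a positive \emph{radius}, by three rules.
\begin{enumerate}
\item[(M1)] At the start, for each $u\in S$, place a mark of radius $\min\{\Delta_u/2,\rho_0\}$ as follows. If $\Delta_u=\Delta_x$ for the root child $x$ above $u$, place it on $x$. Otherwise $\Delta_u$ is the value difference across an edge between $x$ and $u$. Place the mark on an endpoint $v$ of this edge with $g(v)\ge\Delta_u/2$.
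\item[(M2)] At the start, consider each node $v$ that has $g(v)>\rho_0$ and has no strict ancestor with this property. Mark it with radius $\rho_0$ if its subtree meets $S$, or if the nodes of $\F^\uparrow$ in its subtree have at least $c$ children in total.
\item[(M3)] A guess is \emph{false} if it does not contain the value of the pivot $p$; in that case $g(p)>5\rho$. When a false guess is imposed, take the first node $v$ on the route to $p$ with $g(v)\ge\rho$. Mark it with radius $\rho$, unless it has a marked strict ancestor or already has a mark of radius at most $\rho$.
\end{enumerate}
All radii are at most $\rho_0$. A mark on a root child $x$ has radius at most $\Delta_x/2$, and a mark on any other node $v$ has radius at most $g(v)$. A node is \emph{covered} if it or one of its ancestors is marked. Every node of $S$ is covered.

\begin{lemma}[Errors stay below marks]\label{lem:marks}
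At all times:
\emph{(i)} every exposed uncovered non-root node is valid;
\emph{(ii)} the first marked node on a route has a recorded window at least as long as the smallest radius of its marks;
\emph{(iii)} a node that receives a mark of radius $\rho$ by \emph{(M3)} has a recorded window of length at least $\rho$.
\end{lemma}
\begin{proof}
Suppose that $v$ is invalid at some time, say $U_v<V^*(v)$. The witness in Lemma~\ref{lem:descent}(ii) is of one of two kinds.
\begin{itemize}
\item It is a guess with precision $\rho$. This guess is false, and $V^*(x)+\rho\le U_v<V^*(v)$. After (M3) was applied to it, $v$ had a marked strict ancestor or a mark of radius at most $\rho$.
\item It is a clamp. Then $v$ is heavy and $V^*(x)+\rho_0\le U_v<V^*(v)$.
\end{itemize}

(i) Consider the first time that an uncovered node $v$ is invalid. The witness must be a clamp, so $v$ is heavy and $g(v)>\rho_0$. Let $\bar v$ be the first node on the path from $x$ to $v$ with $g(\bar v)>\rho_0$. It was not marked by (M2). Since $v$ is also uncovered, no node of $S$ is an ancestor of $v$ or lies in its subtree.

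Look at the first $c$ deposits in the subtree of $v$. No clamp or guess had been imposed in this subtree when their routes were formed, so its nodes were valid. The ancestors of $v$ were valid by the choice of the time. By Lemma~\ref{lem:local}, these routes avoid $\F$. So all $c$ deposits were made at nodes of $\F^\uparrow$ in the subtree of $\bar v$. Those nodes have fewer than $c$ children in total, a contradiction.

(ii) Let $v$ be this node and $W$ its recorded window. If $v=x$, then $|W|\ge|\Theta|>\Delta_x/2$. If $v\neq x$ and $V^*(v)\in W$, then $|W|\ge g(v)$. Otherwise $v$ was invalid when reached, and $W$ contains $V^*(x)$ and both endpoints that $v$ had at that time. With a guess as witness, $|W|\ge\rho$ and $v$ has a mark of radius at most $\rho$. With a clamp as witness, $|W|\ge\rho_0$.

(iii) Apply (i) and (ii) just before the guess. If $v$ was unmarked, it was valid, and its recorded window has length at least $g(v)\ge\rho$. If it was marked, all its radii exceeded $\rho$.
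\end{proof}

\paragraph{Tokens.}
Call a job \emph{covered} or \emph{uncovered} according to the status of its pivot when the job starts. Tokens are placed on nodes as follows.
\begin{itemize}
\item Each $v\in\F^\uparrow\setminus\{r\}$ starts with $|\Ch(v)|$ \emph{expansion tokens}.
\item A mark of radius $y$ puts $\lfloor500(c+\Lambda(y))\rfloor$ \emph{mark tokens} on its node.
\item When (M3) marks $v$, each unfinished uncovered job with pivot strictly below $v$ receives $\lfloor13\Lambda(|W'|)\rfloor$ \emph{reserve tokens} on its pivot, where $W'$ is that job's window.
\end{itemize}
A prune destroys all tokens in the subtree of the pivot. The test ticks of uncovered jobs remove no token. Every other search tick removes one token, chosen as follows. If its route has no marked node, the tick is a deposit, and it removes an expansion token at the end of the route. Otherwise let $v$ be the first marked node. If the innermost uncovered job containing the tick exists and has its pivot strictly below $v$, the tick removes a reserve token of that job. If not, it removes a mark token of $v$. Let $\Phi$ be the total number of tokens and $\Phi_0$ its initial value.

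\begin{lemma}[Token accounting]\label{lem:tokens}
\emph{(i)} The required token always exists. It lies in the subtree of the pivot of every uncovered job containing the tick.
\emph{(ii)} A false guess by a job with deadline $\Lambda$ creates at most $2^{20}\Lambda$ tokens.
\emph{(iii)} $\Phi_0=O\bigl(AR\bar H\log(e+T/(R\bar H))\bigr)$.
\end{lemma}
\begin{proof}
(i) A route without marks consists of valid nodes and avoids $S$. By Lemma~\ref{lem:local} it ends at a node $v\in\F^\uparrow$, which receives at most $|\Ch(v)|$ deposits.

If a reserve token is required, then $v$ was marked after the job started, so the job has received its reserve. The reserve suffices by Lemma~\ref{lem:structure}(iv).

Finally, let $y$ be the current smallest radius on a marked node $v$. By Lemma~\ref{lem:marks}(ii), every tick charged so far to the mark tokens of $v$, including the present one, has a recorded window of length at least $y$ at $v$. The tokens suffice by Lemma~\ref{lem:traffic}. The claim about location follows directly from the removal rule.

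(ii) By Lemma~\ref{lem:marks}(iii), the jobs that receive reserves have window lengths at least $\rho$, and these lengths are distinct. At most $500(c+\Lambda(\rho))+78\Lambda(\rho)$ tokens are therefore created. Now use $\Lambda(\rho)\le4^5\Lambda(32\rho)=4^5\Lambda$ and $c\le\Lambda$.

(iii) The nodes marked by (M2) have disjoint subtrees, so there are at most $|S|+E/c$ of them. By Eq.~\eqref{eq:geom},
\[
\Phi_0=O(AR)\Bigl(E+\sum_{u\in S}\bigl(c+\psi(\Delta_u)\bigr)\Bigr).
\]
We may assume $S\ne\emptyset$. Put $w_u=w(\Delta_u)$ and $\bar w=\sum_{u\in S}w_u\le\bar H$. Then
\[
\psi(\Delta_u)\le2w_u\log\frac1{\delta_u}+w_u\log\Bigl(e+\frac{T\delta_u}{Rw_u}\Bigr).
\]
The first terms sum to at most $2\bar H$. By Jensen's inequality, the second terms sum to at most $\bar w\log(e+T/(R\bar w))$, which is increasing in $\bar w$.
\end{proof}

It remains to pay for the tests of uncovered jobs and for the tokens created by false guesses.

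\begin{lemma}[Tests]\label{lem:test}
Condition on the history before a test.
\emph{(i)} If the job's guess would be false, the test aborts with probability at most $\eta\coloneqq2^{-29}$ in a short job, and never aborts in a long job.
\emph{(ii)} In a short job, $\E[\text{cost of the test}\cdot\mathbf 1\{\text{it aborts}\}]\le C_1(c+w)$ for an absolute constant $C_1$.
\end{lemma}
\begin{proof}
If the test has more than one batch, then batch $s$ has size at least $2^s\cdot64\sigma^2/\rho^2$.

(i) Here $|V^*(p)-\theta|>6\rho$, so an abort requires an error larger than $\rho$. By Eq.~\eqref{eq:n}, this is impossible for the last batch in a repaired run. The other batches contribute probability at most $\sum_{s\ge0}2\exp(-32\cdot2^s)\le\eta$.

(ii) The thresholds of batches $s-1$ and $s$ differ by $2^{-s/4}(2^{1/4}-1)\rho$. To pass the first and abort at the second, one of the two means must err by at least $2^{-s/4}\rho/11$, whatever $V^*(p)$ is. This has probability at most $4\exp(-2^{s/2}/8)$. An abort at batch $s$ costs at most $2^{s+1}cn_0$. Summing over $s$ gives $O(cn_0)$, and $cn_0\le c+128w$.
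\end{proof}

Let $\mathcal Y$ be the finite set of window lengths $y$ with $y/32\le\rho_0$ and $\Lambda(y)\le T$. It contains the window length of every job. For $y\in\mathcal Y$, use the parameters of a job of that length to define
\[
\zeta(y)=\frac1{q^{Z_0}-1}+\frac{4C_1(c+w)}{\Lambda}\quad\text{for short jobs},\qquad\zeta(y)=\frac G\Lambda\quad\text{for long jobs}.
\]

\begin{lemma}[Summation over scales]\label{lem:sum}
If $A$ is a large enough absolute constant, then $\sum_{y\in\mathcal Y}\zeta(y)\le1/4$.
\end{lemma}
\begin{proof}
On $\mathcal Y$ we have $c\le\psi\le T/R$. By Eq.~\eqref{eq:geom}, $|\mathcal Y|=O(\log T)$ and $\sum c/\psi=O(1)$. In particular, $\sum e^{-R}=O(1)$.

List the lengths with $w\ge c$ in increasing order, with indices $j=0,1,\dots$. The $j$-th has $w\le4^{-\lfloor j/3\rfloor}T/R$, and hence $k\ge1+\lfloor j/3\rfloor$. The other lengths satisfy $\sigma<y/32\le\sigma\sqrt{k(\sigma)}$. There are $O(\log k(\sigma))$ of them, and each has $k=k(\sigma)\ge2$. Therefore
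\[
\sum_{\mathcal Y}e^{-k}=O(1),\qquad\sum_{\mathcal Y}\frac1k=O\bigl(\log(2+|\mathcal Y|)\bigr)=O(R).
\]

For short jobs, Eq.~\eqref{eq:G} gives $q^{Z_0}\ge e^{\Lambda/(64G)}\ge e^{\alpha\min\{R,k\}}$ with $\alpha=A/8320$. For $\alpha,t\ge1$ we have $e^{\alpha t}-1\ge\alpha e^t/2$. Hence
\[
\zeta(y)\le\frac2\alpha\bigl(e^{-R}+e^{-k}\bigr)+\frac{4C_1}{AR}\Bigl(\frac c\psi+\frac1k\Bigr),
\]
and these terms sum to $O(1/A)$.

Long jobs have $T/(2^{25}\lambda)<\Lambda\le T$, which allows $O(1+\log\lambda)$ lengths. Since $1+\log\lambda\le2\min\{R,\lambda\}$ and $k\ge\lambda$, Eq.~\eqref{eq:G} shows that they also contribute $O(1/A)$.
\end{proof}

Put $\mu=16\lambda/T$ and $\kappa(y)=\frac12-\sum_{y'\in\mathcal Y,\,y'\ge y}\zeta(y')\in[\frac14,\frac12]$. Consider a deposit, step or job that is run with the early tests of all enclosing jobs omitted. Let $N$ be its number of ticks and $\Delta\Phi$ the change it makes to $\Phi$. Call it \emph{$\kappa$-safe} if, for every history at its start,
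\[
\E\bigl[\exp\bigl(\mu(\kappa N+\Delta\Phi)\bigr)\bigm|\text{history}\bigr]\le1 .
\]
A deposit is $1$-safe, and decreasing $\kappa$ preserves safety. By the tower property, a bounded, adaptively chosen sequence of $\kappa$-safe calls satisfies the same inequality.

\begin{proposition}[Charging of jobs]\label{prop:safe}
A covered job is $\frac12$-safe. An uncovered job with window length $y$ is $\kappa(y)$-safe.
\end{proposition}
\begin{proof}
\emph{Covered jobs.} Let the job have window $W_0$. All jobs inside it are covered, so each of its $N$ ticks removes a token.

Suppose that this job, or a job inside it, has window $W$ and makes a guess that creates tokens. The newly marked node has no marked strict ancestor, so it lies at or above the pivot of the outer job. Lemma~\ref{lem:marks}(iii) then gives $|W|/32\le|W_0|$. So only jobs with $|W_0|\le|W|\le32|W_0|$ can create tokens, and this range contains $16$ window lengths.

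List the jobs in this range that begin a late test, in the order of those tests. Let $\Lambda_i$ be the deadline of the $i$-th, and let $Q_i$ be the number of tokens that its guess creates. Each has already used at least $\Lambda_i$ ticks, and jobs of equal window length share no ticks. Hence $\sum_i\Lambda_i\le16N$.

For a long job, $Q_i=0$. For a short job, $0\le\mu Q_i\le2^{20}\mu\Lambda_i\le1$, and $Q_i\neq0$ has conditional probability at most $\eta$. Thus
\[
\E\bigl[e^{\mu Q_i}\bigm|\text{history before the test}\bigr]\le1+2\eta\,2^{20}\mu\Lambda_i\le e^{\mu\Lambda_i/32}.
\]
Late tests do not overlap in time, so the tower property gives $\E\exp(\mu\sum_i(Q_i-\Lambda_i/32))\le1$. This proves the claim, because $\frac12N+\Delta\Phi\le\sum_iQ_i-\frac12N\le\sum_i(Q_i-\Lambda_i/32)$.

\emph{Uncovered jobs: a coupling.} We use downward induction on $y\in\mathcal Y$, and write $\kappa=\kappa(y)$ and $\zeta=\zeta(y)$. Run the job's loop with its own early test omitted. Let $X\ge1$ be the number of ticks of this \emph{reference loop}, and let $Y$ be the change it makes to $\Phi$. Each of its steps is a deposit, a covered job, or an uncovered job with a longer window. Each is therefore $(\kappa+\zeta)$-safe, and
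\begin{equation}\label{eq:ref}
\E\exp\bigl(\mu((\kappa+\zeta)X+Y)\bigr)\le1 .
\end{equation}

Generate $Z$ and the batches of the job's two tests independently of the reference loop. This is possible because the pivot and $\theta$ are fixed when the job starts and all batches are fresh. An aborted test changes no interval or counter of the loop. So the real loop coincides with the reference loop, unless the early test prunes after tick $Z\le X$.

If it does prune, then $\Delta\Phi\le Y$. Indeed, the real job leaves no token in the subtree of the pivot. Outside that subtree, the rest of the reference loop could only have added tokens, by Lemma~\ref{lem:tokens}(i).

Let $\xi_+$ be half the number of ticks in the job's own tests, plus the number of tokens created by its own guess. Let $\xi_-=(X-Z)/4$ if the early test is run and prunes, and $\xi_-=0$ otherwise. Since $\frac14\le\kappa\le\frac12$, in all cases
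\[
\kappa N+\Delta\Phi\le\kappa X+Y+\xi_+-\xi_- .
\]
Write $\E'$ for expectation given the reference loop. By Eq.~\eqref{eq:ref}, it suffices to prove
\begin{equation}\label{eq:goal}
\E'\exp\bigl(\mu(\xi_+-\xi_-)\bigr)\le\exp(\mu\zeta X).
\end{equation}
A long job tests only if $X\ge\Lambda$, and it never makes a false guess. So $\xi_+\le G\,\mathbf 1\{X\ge\Lambda\}\le\zeta X$, and Eq.~\eqref{eq:goal} holds.

\emph{Short jobs.} Here $\mu\xi_\pm\le2^{21}\mu\Lambda\le1$. For $s,t\in[0,1]$ we have $e^{s-t}\le1+2s-t/2$. So it is enough to show that $\E'[2\xi_+-\xi_-/2]\le\zeta X$.

Let $\pi$ be the probability that one test prunes, and let $F(z)=\PP(Z\le z)$. The late test is run only if $X\ge\Lambda$, and then $F(X)=1$. If the guess would be false, then $\pi\ge\frac12$, so a test aborts with probability at most $2\eta\pi$. Lemmas~\ref{lem:tokens}(ii) and~\ref{lem:test} give
\begin{equation}\label{eq:balance}
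\begin{aligned}
\E'[2\xi_+-\xi_-/2]\le{}&\pi\Bigl(GF(X)-\tfrac1{16}\E'(X-Z)^+\Bigr)+2C_1(c+w)F(X)\\
&+\pi\Bigl(\mathbf 1\{X\ge\Lambda\}\bigl(G+4\eta\,2^{20}\Lambda\bigr)-\tfrac1{16}\E'(X-Z)^+\Bigr).
\end{aligned}
\end{equation}
The second line is nonpositive. Indeed, $G+4\eta\,2^{20}\Lambda\le\Lambda/64$, while $X\ge\Lambda$ implies $X-Z\ge\Lambda/4$.

For $X\le Z_0$, summing the geometric series from Eq.~\eqref{eq:Z} gives
\[
\E'(X-Z)^+=\sum_{z=0}^{X-1}F(z)=16\,GF(X)-\frac X{q^{Z_0}-1}.
\]
For $X>Z_0$ the left side is at least the right side, since beyond $Z_0$ the former increases and the latter decreases. The first term of Eq.~\eqref{eq:balance} is therefore at most $X/(q^{Z_0}-1)$. Finally, $F(X)\le X/Z_0\le2X/\Lambda$ by convexity. So the right side of Eq.~\eqref{eq:balance} is at most $\zeta X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
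Let $N$ be the number of search ticks in the repaired run with budget $T$. The run has at most $T$ rounds, and the search in each is $\frac14$-safe by Proposition~\ref{prop:safe}. Since $\Phi$ is never negative,
\[
\E\exp\bigl(\mu(N/4-\Phi_0)\bigr)\le1 .
\]
By Lemma~\ref{lem:tokens}(iii), there is an absolute constant $C_2$ such that $T/R\ge C_2\bar H$ implies $\Phi_0\le T/8$. For such $T$, the repaired run is abandoned with probability at most
\[
\PP(N\ge T)\le e^{-\mu T/8}=\delta^2 .
\]

The ratio $T/R=T/\log\log(T/\delta)$ increases along $T=4,8,\dots$. Let $T_0$ be the first budget at which it reaches $C_2\bar H$. Then $T_0=O(\bar H\log\log(\bar H/\delta))$. By Lemma~\ref{lem:structure}(iv), the runs with $T\le T_0$ cost at most $|\Ch(r)|+56T_0$ in total.

By Eq.~\eqref{eq:repair}, with probability at least $1-\delta/4-\delta^2\ge1-\delta$, all runs agree with their repaired versions and one of the runs with $T\le T_0$ returns an action. That action is $\varepsilon$-optimal by Appendix~\ref{app:pac}.

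For the expectation, each run with $T\ge T_0$ is abandoned with conditional probability at most $\delta/4+\delta^2\le1/8$. Therefore
\[
\E[C_\tau]\le|\Ch(r)|+56T_0+\sum_{i\ge1}8^{-i}\cdot28\cdot2^iT_0=O(T_0).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Leaves are observed exactly, so a single leaf could disclose the root gap. The construction hides the informative leaves behind a random sequence of moves.

\begin{proof}
\emph{Instances.} Let $J=\lfloor((D-1)/2)^{1/3}\rfloor$ and $\gamma_j=J^{-j/2}$. Take $c=\sigma=1$, Gaussian noise, $B(h)=1$ for $h\ge1$, and $V_F=0$ at all internal nodes. The root has children $a$ and $b$, and every leaf below $b$ has value $0$.

For a leaf below $a$, record the first $J^3$ moves of \textsc{Min} on its path as $J$ blocks of $J^2$ bits. Fix a string $z$ of the same shape. In the instance $\nu_{0,z}$, the leaf has value $\gamma_i$ if $i$ is the first block in which its record differs from $z$. It has value $-\gamma_J$ if its record equals $z$. For $1\le j\le J$, the instance $\nu_{j,z}$ replaces each leaf value below $a$ by its maximum with $\gamma_j$.

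In $\nu_{0,z}$ we have $V^*(a)=-\gamma_J$, so $b$ is optimal. Taking a maximum with $\gamma_j$ commutes with minimax backups. So node values in $\nu_{j,z}$ and $\nu_{0,z}$ differ by at most $2\gamma_j$, and in $\nu_{j,z}$ the action $a$ is optimal with gap $\gamma_j$. The frontier $\{a,b\}$ gives
\begin{equation}\label{eq:lbH}
\bar H(\nu_{j,z})\le4J^j\log(2/\delta).
\end{equation}

\emph{Change of measure.} Let $\PP_j$ be the joint law of a uniformly random $z$ and the strategy's transcript on $\nu_{j,z}$. Put $n_j=\frac1{20}J^j\log J$ for $0\le j\le J$. For $j\ge1$, let $\mathcal N_j$ be the event that no leaf agreeing with $z$ on the first $j$ blocks is exposed within cost $n_j$. The instance $\nu_{j,z}$ does not depend on block $j$ of $z$. Hence
\[
\PP_j(\mathcal N_j^c)\le n_J2^{-J^2}=o(1),
\]
where $o(1)$ refers to $J\to\infty$, uniformly in $j$.

Let $\mathbb Q_j$ be the law obtained when fast answers come from $\nu_{j,z}$ and slow answers from $\nu_{0,z}$. The fast answers of these two instances differ only at the leaves excluded by $\mathcal N_j$. So $\mathbb Q_j$ and $\PP_0$ agree on every subevent of $\mathcal N_j$ that is determined within cost $n_j$. For transcripts truncated at cost $n$, the chain rule gives
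\[
\mathrm{KL}(\PP_j\,\|\,\mathbb Q_j)\le n(2\gamma_j)^2/2=2nJ^{-j}.
\]

\emph{Disjoint stopping ranges.} Suppose that $\PP_j(C_\tau\le n_j)\ge\frac12$ for every $1\le j\le J$. Let $\mathcal O_j$ be the event that the strategy returns $a$ at cost at most $n_j$. Then $\PP_j(\mathcal O_j)\ge\frac38$. By Pinsker's inequality at cost $n_{j-1}$,
\[
\PP_j(\mathcal O_{j-1}\cap\mathcal N_j)\le\PP_0(\mathcal O_{j-1})+\sqrt{n_{j-1}J^{-j}}\le\tfrac18+o(1).
\]
For large $J$, the event $\mathcal A_j=(\mathcal O_j\setminus\mathcal O_{j-1})\cap\mathcal N_j$ therefore has $\PP_j(\mathcal A_j)\ge\frac15$. Data processing at cost $n_j$ gives
\[
\tfrac15\log\frac1{\mathbb Q_j(\mathcal A_j)}-\log2\le\tfrac1{10}\log J .
\]
So $\PP_0(\mathcal A_j)=\mathbb Q_j(\mathcal A_j)\ge J^{-1/2}/32$. The $J$ events $\mathcal A_j$ are disjoint, which is impossible for $J>1024$.

Hence there are $j$ and $z$ for which $C_\tau>n_j$ with probability at least $\frac12$ on $\nu_{j,z}$. By Eq.~\eqref{eq:lbH}, $n_j\ge\bar H\log J/(80\log(2/\delta))$. Finally, $\log J\ge\frac14\log D$ for large $D$.
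\end{proof}

\end{document}
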